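# Optimal Retrieval Depth and Correlated Firing in Noisy Layered Associative Networks under Dale's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input shared by all the neurons of a layer produces correlated firing and interrupts retrieval in layered associative memories. We determine how far this can be prevented when every neuron must be either excitatory or inhibitory (Dale's law). Each layer has $N$ binary threshold neurons, whose outputs are flipped independently with a fixed probability. The network stores $p$ chains of unbiased random patterns, and $D\ge0$ pools of $N$ interneurons lie between consecutive layers. For $C_0\log N\le p\le\alpha_0N$, the greatest depth $L$ through which most trials can keep the overlap above a fixed level in every layer satisfies
$$\log L\asymp N\left[\frac{\log(eN/p)}{p}\right]^{1/(D+1)} .$$
The upper bound holds for all couplings and thresholds, and a multiplicative Hebbian rule attains it. Without the sign constraint, depth $e^{cN}$ is possible. At extensive loading and $D=0$, every Dale network that retrieves through more than a constant number of layers has a mean pairwise covariance of firing that stays positive as $N\to\infty$. One pool of interneurons can remove it.

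**Keywords:** correlated firing, synfire chain, common input, Dale's law, associative memory

## 1. Introduction

The synfire chain is a picture of cortical processing in which activity is handed from one pool of neurons to the next [1]. In feedforward networks built from cortical neurons in vitro, firing becomes synchronous after a few layers [2]. Simulations show the same tendency [3], even when excitation and inhibition are balanced [4].

Amari et al. traced such synchrony to input that the neurons share [5]. Yamana and Okada [7] brought this mechanism into the layered Hebbian memory [6] by adding a random coupling $w_j$ that depends only on the presynaptic neuron. They found that, at extensive loading, the overlap is no longer self-averaging and retrieval breaks off at random. A recurrent network behaves similarly [8]. These studies treat particular couplings. They leave open whether better couplings could carry as many memories without correlated firing.

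Dale's law makes this question unavoidable, since it gives random couplings a presynaptic component of just this form [9]. The known capacity results suggest that the law is harmless. It halves the capacity of a perceptron [10], and Rubin, Abbott and Sompolinsky found balanced, noise-robust solutions at extensive loading [11]. Inhibition is also known to be able to cancel shared input [12, 13]. To our knowledge, there has been no bound on depth or on correlations that holds for all couplings.

In this paper we prove such bounds for binary threshold neurons with independent output noise and unbiased random patterns. Retrieval means that the overlap stays above a fixed level in every layer.

* **Depth (Theorem 1).** We find the order of the logarithm of the optimal depth for every fixed number $D$ of interneuron pools and $C_0\log N\le p\le\alpha_0N$. At $p=\alpha N$ with $\alpha$ small, the depth is bounded for $D=0$ and is $\exp\Theta(N^{D/(D+1)})$ for $D\geq1$. Without Dale's law it is at least $e^{cN}$.
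* **Correlations (Theorem 2).** At small extensive loading, retrieval through more than a constant number of layers with vanishing mean covariance is possible if and only if $D\ge1$.
* **Sequences (Corollary 3).** A recurrent Dale network with this noise and parallel updating cannot replay more than $O(N\log\log N/\log N)$ random patterns. For unconstrained Hebbian couplings, mean-field theory predicts an extensive capacity, $0.269N$ without noise [14].

The upper bounds rest on one observation. A slight chance excess of excitation over inhibition makes every neuron behave as if it had few synapses, and such neurons cannot hold the patterns. This step adapts the theorem of Diakonikolas and Servedio that threshold functions of small influence are close to functions of few variables [15], which uses a sampling device of Bruck and Smolensky [16]. Our learning rule is related to multiplicative updates [17], and its logarithmic gain resembles the gain from synaptic pruning [18].

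## 2. Layered Associative Memory Model with Dale's Law

There are layers $\ell=0,\dots,L$ of $N$ neurons. Between layers $\ell$ and $\ell+1$ lie $D$ pools of $N$ interneurons each. We write $(\ell,0)$ for layer $\ell$, $(\ell,1),\dots,(\ell,D)$ for these pools, and $(\ell,D+1)$ for layer $\ell+1$. A neuron $i$ in $(\ell,a)$, $1\le a\le D+1$, may receive input from every neuron of $(\ell,0),\dots,(\ell,a-1)$. Its state is
$$x_i={\rm sgn}(h_i),\qquad h_i=\sum_jJ_{ij}y_j-\theta_i,\qquad {\rm sgn}(0)=1. \tag{1}$$
The output $y_j$ is $-x_j$ with probability $\varepsilon\in(0,1/2)$ and $x_j$ otherwise, independently for different neurons. All targets of $j$ see the same $y_j$. This is von Neumann's model of an unreliable unit [19].

A *Dale network* is any choice of couplings, thresholds and types $\tau_j=\pm1$ such that
$$\tau_jJ_{ij}\ge0\quad\text{for all } i,j. \tag{2}$$
The choice may depend on all the patterns in any way.

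The pattern components $\xi_i^{\ell,\mu}$, $\mu=1,\dots,p$, are independent fair signs. Interneurons have no patterns. Trial $\mu$ starts from $x^0=\xi^{0,\mu}$. The overlap and the activity of layer $\ell$ in this trial are
$$m^{\ell,\mu}=\frac1N\sum_i\xi_i^{\ell,\mu}x_i^\ell,\qquad Z^{\ell,\mu}=\frac1N\sum_ix_i^\ell .$$
Fix $m_*\in(0,1)$. For given patterns and a given network, define
$$Q=\frac1p\sum_\mu{\rm P}\big[m^{\ell,\mu}\ge m_*\text{ for all }1\le\ell\le L\big],\qquad V=\frac1{Lp}\sum_{\ell=1}^L\sum_\mu{\rm Var}\,Z^{\ell,\mu},$$
where only the noise is random. Thus $Q$ is the retrieval rate. The quantity $V$ is the mean of ${\rm Cov}(x_i^\ell,x_j^\ell)$ over all pairs $i,j$, to which the diagonal contributes at most $1/N$.

The relevant scale is
$$\Lambda=N\left[\frac{\log(eN/p)}{p}\right]^{1/(D+1)}. \tag{3}$$
Throughout, $N$ is large and $C_0\log N\le p\le N$, so that $1\le\Lambda\le N$. Constants may depend on $D$, $\varepsilon$, $m_*$ and the tolerances introduced below, but not on $N$, $p$ or $L$.

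## 3. Theory

Sections 3.1–3.3 concern arbitrary Dale networks. Sections 3.4 and 3.5 analyze one particular network.

### 3.1 Biased noise

Let $0<S\le\varepsilon/2$. In each trial, draw a number $s$ uniformly from $[0,S]$ for each pool, and a number $U_j$ uniformly from $[0,1]$ for each neuron, all independently. Call this collection $\omega$. The *biased outputs* are
$$y_j=\begin{cases}\tau_j&U_j<\varepsilon+s,\\-\tau_j&U_j>1-\varepsilon+s,\\x_j&\text{otherwise.}\end{cases} \tag{4}$$
Setting $s=0$ gives the true noise. The variable $\tau_jy_j$ is nondecreasing in $s$, and it equals $1$ with probability $\varepsilon+s$ or $1-\varepsilon+s$, according to $x_j$.

Given the states of a pool, let $\mathcal L$ be the likelihood ratio of its biased outputs to its true outputs. Jensen's inequality in $s$ gives, under the true noise,
$${\rm E}\,\mathcal L^2\le\Big(1+\frac{S^2}{\varepsilon(1-\varepsilon)}\Big)^N\le e^{2NS^2/\varepsilon}. \tag{5}$$
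Suppose that an event $A$ depends on the outputs of $n$ successive pools. Successive conditioning and the Cauchy–Schwarz inequality then give
$${\rm P}(A)\ge{\rm P}_{\rm biased}(A)^2\,e^{-2nNS^2/\varepsilon}. \tag{6}$$

**Lemma 1.** *Let $J_1\ge\dots\ge J_N\ge0$, $1\le k<N$ and $T=\sum_{j>k}J_j>0$. For any states of a pool, let $Y=\sum_jJ_j\tau_jy_j$ with biased outputs. Every interval $I$ of length $r>0$ satisfies*
$${\rm P}[Y\in I]\le\max\Big\{\frac1{\sqrt{\varepsilon k}},\ \frac{3r}{2ST}\Big\}.$$

*Proof.* Suppose first that $r<2J_k$. We use Erdős's argument [20]. Given $s$, each $\tau_jy_j$ takes both values with probability at least $\varepsilon/2$. It can therefore be generated by using a fair sign with probability $\varepsilon$, and a suitable other law otherwise.

Let $n\sim{\rm Bin}(k,\varepsilon)$ be the number of fair signs among the first $k$, and condition on everything except their values. The sign vectors with $Y\in I$ form an antichain. By Sperner's theorem, their probability is at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le(n+1)^{-1/2}$. The mean of this bound is at most $(\varepsilon k)^{-1/2}$, because ${\rm E}(n+1)^{-1}\le(\varepsilon k)^{-1}$.

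Now suppose that $r\ge2J_k$. Let $\psi$ be continuous, with slope one within distance $r$ of $I$ and slope zero elsewhere. Its total increase is $3r$. Write $Y_{j,\pm}$ for $Y$ with $\tau_jy_j$ set to $\pm1$. The Margulis–Russo formula [21] gives
$$\frac{d}{ds}{\rm E}_s\psi(Y)=\sum_j{\rm E}_s\big[\psi(Y_{j,+})-\psi(Y_{j,-})\big]\ge2T\,{\rm P}_s[Y\in I].$$
Indeed, every difference is nonnegative, and it equals $2J_j$ when $j>k$ and $Y\in I$. Integrating over $s\in[0,S]$ completes the proof. ∎

### 3.2 Reduction to sparse neurons

Given integers $k$ and $K$, call a function of a neuron's inputs *sparse* if it is the sign of an affine combination of the following quantities:

* at most $k$ individual outputs $y_j$;
* for each presynaptic pool, at most one sum $\sum_{j\in\mathcal M}\tau_jy_j$ over a multiset $\mathcal M$ of $K$ of its neurons.

**Lemma 2.** *For each $\rho\in(0,1)$ there are $k$ and $C_1$, depending only on $\rho,\varepsilon,D$, with the following property. Suppose that $N>k$ and*
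$$S=C_1K^{-1/(2D+2)}\le\varepsilon/2. \tag{7}$$
*Let $i$ be a neuron in one of the pools $(\ell,1),\dots,(\ell,D+1)$ of a Dale network. There is a random sparse function $g_i$, independent of the noise, such that ${\rm P}[x_i\ne g_i(y)]\le\rho$ under biased noise, for every state of layer $\ell$.*

*Proof.* Choose integers $k_D,k_{D-1},\dots,k_0$, in this order, so that
$$2^{n_a}(\varepsilon k_a)^{-1/2}\le\rho/2,\qquad n_a=k_{a+1}+\dots+k_D .$$
Put $k=\sum_ak_a$, $\nu=2^{-n_0}\rho/18$ and $\lambda=1/(\nu S)\ge2$.

By Eq. (2), $h_i=\sum_bY_b-\theta_i$, where $Y_b=\sum_{j\in(\ell,b)}|J_{ij}|\tau_jy_j$. In pool $b$, call the $k_b$ largest weights $|J_{ij}|$ the head and the others the tail. Let $T_b$ be the sum of the tail weights. If all $T_b$ vanish, the neuron is already sparse.

Otherwise, in each pool with $T_b>0$, sample $K$ tail neurons independently with probabilities $|J_{ij}|/T_b$. Replace the tail of $Y_b$ by $T_b/K$ times the sum of the sampled values $\tau_jy_j$. This defines an input $\hat h$ and a sparse function $g_i={\rm sgn}\,\hat h$. The sampled sums are unbiased and have variance at most $T_b^2/K$. Hence, for every $y$,
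$${\rm E}|h_i-\hat h|\le\sum_bT_b/\sqrt K. \tag{8}$$

Let $a$ maximize $T_a\lambda^a$, and put $\Delta=T_a/\lambda=\nu ST_a$. Since $T_b\le T_a\lambda^{a-b}$ for all $b$,
$$\sum_{b>a}T_b\le2\Delta,\qquad\sum_bT_b\le(D+1)\lambda^{D+1}\Delta. \tag{9}$$
Take $C_1=\nu^{-1}[2(D+1)/\rho]^{1/(D+1)}$. Equations (7)–(9) and Markov's inequality then give ${\rm P}[|h_i-\hat h|>\Delta]\le\rho/2$.

Next condition on the outputs of the pools before $a$. This fixes the states of pool $a$. The later pools may react to pool $a$ in any way, but their heads contribute one of at most $2^{n_a}$ fixed values, and their tails contribute at most $2\Delta$ in absolute value. So $|h_i|\le\Delta$ forces $Y_a$ into one of at most $2^{n_a}$ fixed intervals of length $6\Delta$. By Lemma 1,
$${\rm P}[|h_i|\le\Delta]\le2^{n_a}\max\{(\varepsilon k_a)^{-1/2},\,9\nu\}\le\rho/2 .$$
Outside these two events, $h_i$ and $\hat h$ have the same sign. ∎

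### 3.3 Counting the states of a block

Fix $\kappa\in(0,1)$, and let $H$ be the binary entropy in nats. Choose $\rho\le\kappa^2/4$ so that $(D+1)[\rho+H(\sqrt\rho)]\le\kappa^2/8$. Take $k$ and $S$ from Lemma 2, with
$$K=\lfloor c_1p/\log(eN/p)\rfloor .$$

On $p$ given inputs, sparse functions produce at most
$$[(D+1)N+1]^k\,(2eN/K)^{(D+1)K}\,(p+1)^{k+D+2}\le e^{\rho p} \tag{10}$$
different sign vectors. The first two factors count the choices of individual neurons and of multisets. The third is Sauer's bound: affine functions on $\mathbb R^n$ produce at most $(p+1)^{n+1}$ sign vectors on $p$ points.

To obtain the inequality in Eq. (10), note that $K\log(2eN/K)\le c_1p\,[2+\log(2/c_1)]$. We therefore choose $c_1$ small and then $C_0$ large. A large $C_0$ also makes $K$ large, so that Eq. (7) holds and
$$NS^2\le C\Lambda. \tag{11}$$

A *block* consists of layers $\ell_0,\dots,\ell_0+R$ and the pools between them. A *record* $X$ is any assignment of states to its neurons in all $p$ trials. Its mean absolute overlap is
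$$M(X)=\frac1{Rp}\sum_{\ell=\ell_0+1}^{\ell_0+R}\sum_\mu|m^{\ell,\mu}| .$$
Given $\omega$ and the types, Eq. (4) turns a record into outputs $y$. Give each neuron outside layer $\ell_0$ a sparse function $g_i$, the same in all trials. A *mismatch* is a pair $(i,\mu)$ for which $x_i\neq g_i(y)$ in trial $\mu$. We call $X$ *$\omega$-simple* if, for some types and some sparse functions, the fraction of mismatches is at most $\sqrt\rho$. This definition does not involve the patterns.

The patterns of the block are *good* if, given these patterns,
$${\rm P}_\omega[\text{some $\omega$-simple record has }M>\kappa]\le\kappa .$$

**Lemma 3.** *Let $R\ge R_0=\lceil16/\kappa^2\rceil$.*

*(a) The patterns are good with probability at least $1-\kappa e^{-N}$.*

*(b) Suppose that they are good. Let $X$ be a random record, which may depend on $\omega$ and on the patterns. If some types and some random sparse functions give an expected fraction of mismatches at most $2\rho$, then ${\rm E}M(X)\le3\kappa$.*

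*Proof.* Fix $\omega$ and put $n=R(D+1)N$. To specify a simple record, first choose the types, the states of layer $\ell_0$ and the set of mismatches. This can be done in at most $2^n\,2^{Np}\,e^{npH(\sqrt\rho)}$ ways. Then go through the pools in order. When a neuron is reached, its $p$ inputs are already determined, so Eq. (10) leaves at most $e^{\rho p}$ possibilities for its states.

For a fixed record, apply Hoeffding's inequality to each of the $2^{Rp}$ choices of signs of the overlaps. This gives ${\rm P}_\xi[M>\kappa]\le2^{Rp}e^{-\kappa^2RNp/2}$. Hence the probability that some $\omega$-simple record has $M>\kappa$ is at most
$$\exp\Big\{RNp\Big[\frac{\log2}R+\frac{\log2}N+(D+1)\Big(\frac{\log2}p+H(\sqrt\rho)+\rho\Big)-\frac{\kappa^2}2\Big]\Big\}\le e^{-\kappa^2RNp/4}.$$
Averaging over $\omega$ and applying Markov's inequality proves (a), since $p\to\infty$.

In (b), the record is simple except with probability at most $2\sqrt\rho\le\kappa$. Since $M\le1$, goodness gives ${\rm E}M\le3\kappa$. ∎

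A trial *fails* in a block if $m^{\ell,\mu}<m_*$ for some $\ell_0<\ell\le\ell_0+R$.

**Lemma 4.** *Let $R=R_0$, and let the patterns of the block be good. In every Dale network, all but a fraction $6\kappa/m_*$ of the trials fail in the block with probability at least $e^{-C_2\Lambda}$, from every state of layer $\ell_0$.*

*Proof.* Run the block with biased noise. Start each trial from the state that maximizes its probability of not failing under this noise. Lemmas 2 and 3(b) give ${\rm E}M\le3\kappa$. The probability of not failing, averaged over $\mu$, is therefore at most $3\kappa/m_*$.

Thus all but a fraction $6\kappa/m_*$ of the trials fail under biased noise with probability at least $1/2$, from every state. Now apply Eq. (6) with $n=R_0(D+1)$, and Eq. (11). ∎

### 3.4 A multiplicative Hebbian rule

Let $p\le\alpha_0N$, with $\alpha_0$ small. Put
$$\beta=1-2\varepsilon,\qquad\gamma^2=\frac{\log(N/p)}{2p}\le\frac13,\qquad\Phi(z,v)=\prod_{\mu=1}^p(1+\gamma z_\mu v_\mu)>0$$
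for $z,v\in\{\pm1\}^p$. Write $\xi_j^\ell\in\{\pm1\}^p$ for the vector of pattern components of neuron $j$ in layer $\ell$. Give the neurons of the layers independent fair types, and couple consecutive layers by
$$J_{ij}=\frac{\tau_j}{\gamma N}\,\Phi(\xi_i^{\ell+1},\tau_j\xi_j^\ell)=\frac{\tau_j}{\gamma N}+\frac1N\sum_\mu\xi_i^{\ell+1,\mu}\xi_j^{\ell,\mu}+\cdots. \tag{12}$$
The rule is local and obeys Dale's law. The two terms displayed are the couplings of Ref. [7], with $w_j=\tau_j/(\gamma N)$ in place of a Gaussian variable. The higher terms keep the sign fixed.

All interneurons are inhibitory. Set
$$t=\frac\beta4\gamma^{1/(D+1)},\qquad G_a=\frac t\gamma\Big(\frac{2t}\beta\Big)^{a-1},$$
$$\eta_0=\frac1{\gamma N}\sum_{j\in(\ell,0)}\tau_jy_j,\qquad\eta_a=\eta_{a-1}-\frac{G_a}{\beta N}\sum_{j\in(\ell,a)}y_j .$$
The $j$th neuron of pool $(\ell,a)$ receives $\eta_{a-1}$ and has threshold $G_a[-1+(2j-1)/N]$. A neuron of layer $\ell+1$ has threshold zero, the couplings (12), and the coupling $-G_a/(\beta N)$ from each neuron of pool $(\ell,a)$. All these couplings satisfy Eq. (2).

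By symmetry it suffices to study trial $\mu=1$. The states of layer $\ell$ have the form $x_j^\ell=f^\ell(\xi_j^\ell)$, where $f^0(z)=z_1$ and
$$f^{\ell+1}(z)={\rm sgn}[\eta_D+W(z)],\qquad W(z)=\frac1{\gamma N}\sum_{j\in(\ell,0)}\tau_jy_j\,[\Phi(z,\tau_j\xi_j^\ell)-1]. \tag{13}$$
So $\eta_D$ is the common input left after inhibition. The function $f^\ell$ depends only on earlier pools. Given $f^\ell$, the patterns, types and noise of the neurons in layer $\ell$ are still independent and identically distributed. In Lemmas 5 and 6, probabilities are conditional on $f^\ell$, and the patterns and types are random.

**Lemma 5.** *Except with probability $2(D+1)e^{-Nt^2/2}$, we have $|\eta_a|\le G_{a+1}$ for $a=0,\dots,D$. In particular, $|\eta_D|\le\beta/4$.*

*Proof.* In layer $\ell$, the products $\tau_jy_j$ are independent fair signs. By Hoeffding's inequality, $|\eta_0|\le G_1$ except with probability $2e^{-Nt^2/2}$.

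Suppose that $|\eta_{a-1}|\le G_a$. The evenly spaced thresholds make the mean state of pool $a$ equal to $\eta_{a-1}/G_a$ within $1/N$. Its mean output equals $\beta$ times its mean state within $t$, except with probability $2e^{-Nt^2/2}$. Then $|\eta_a|\le G_a(1/N+t/\beta)\le G_{a+1}$. Finally, $G_{D+1}=2^{-D}\beta/4$. ∎

### 3.5 Evolution of the error rate

Norms $\|\cdot\|_q$ and Fourier coefficients refer to a uniform $z\in\{\pm1\}^p$. We use three standard inequalities.

1. Hypercontractivity [21]: $\sum_A3^{-|A|}\hat f(A)^2\le\|f\|_{4/3}^2$ for every real function $f$ on the cube.
2. Symmetrization [22]: for independent random vectors $X_j$, independent fair signs $\sigma_j$ and $\lambda\geq0$, ${\rm E}\exp(\lambda\|\sum_j(X_j-{\rm E}X_j)\|)\le{\rm E}\exp(2\lambda\|\sum_j\sigma_jX_j\|)$.
3. Herbst's bound [22, §5.2]: let $v$ be uniform on a cube, and let $v^{(n)}$ be $v$ with bit $n$ flipped. If $\sum_n[F(v)-F(v^{(n)})]_+^2\le B$ everywhere, then ${\rm E}e^{\lambda(F-{\rm E}F)}\le e^{\lambda^2B/4}$ for $\lambda\ge0$.

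Define the error rate $r_\ell={\rm P}_z[f^\ell(z)\ne z_1]$, and put $r_*=\min\{384^{-2},(1-m_*)/4\}$.

**Lemma 6.** *Let $\alpha_0$ be small enough, and suppose that $r_\ell\le r_*$. Outside an event of probability $e^{-cN}$, the bound $|\eta_D|\le\beta/4$ implies $r_{\ell+1}\le r_*$.*

*Proof.* We first compute $\overline W={\rm E}W$. Expand the product in Eq. (13). Averaging over $\tau_j$ removes the terms of even degree, so
$$\overline W(z)=\beta\sum_{|A|\text{ odd}}\gamma^{|A|-1}\widehat{f^\ell}(A)\prod_{\mu\in A}z_\mu. \tag{14}$$
Apply hypercontractivity to $f^\ell-z_1$, and use $\gamma^2\le1/3$. We obtain
$$\|\overline W-\beta z_1\|_2^2\le3\beta^2\|f^\ell-z_1\|_{4/3}^2=12\beta^2r_\ell^{3/2}.$$
Consequently,
$${\rm P}_z\big[|\overline W-\beta z_1|>\beta/4\big]\le192\,r_*^{3/2}\le r_*/2. \tag{15}$$

Next we bound $\Psi=\|W-\overline W\|_1$. After symmetrization, the factors $\tau_jy_j$ become fair signs $\sigma_j$ that are independent of the uniform vectors $v_j=\tau_j\xi_j^\ell$. Thus ${\rm E}e^{\lambda\Psi}\le{\rm E}e^{2\lambda F}$, where
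$$F=\frac1{\gamma N}\Big\|\sum_j\sigma_j[\Phi(\cdot,v_j)-1]\Big\|_1 .$$
Fix the signs $\sigma_j$. For each $z$, the summands are independent and centered, with variance less than $(1+\gamma^2)^p\le\sqrt{N/p}$. Hence
$${\rm E}F\le F_0,\qquad F_0^2=\frac{\sqrt{N/p}}{\gamma^2N}=\frac{2\sqrt{p/N}}{\log(N/p)}.$$

To apply Herbst's bound, write the norm in $F$ as a maximum over test functions $|\varphi|\le1$, and fix a maximizer. Flipping bit $\mu$ of $v_j$ lowers $F$ by at most
$$\frac2N\,\big|{\rm E}_z[\varphi(z)\Phi(z,v_j)\chi_\mu(z)]\big|,\qquad\chi_\mu(z)=\frac{z_\mu v_{j\mu}}{1+\gamma z_\mu v_{j\mu}}.$$
Under the probability density $\Phi(\cdot,v_j)$, the $\chi_\mu$ are independent, with mean zero and variance $1/(1-\gamma^2)\le3/2$. By Bessel's inequality, the squares of these bounds sum over $\mu$ to at most $6/N^2$. We may therefore take $B=6/N$. It follows that
$${\rm E}e^{\lambda\Psi}\le e^{2\lambda F_0+6\lambda^2/N},\qquad{\rm P}[\Psi>2F_0+u]\le e^{-Nu^2/24}.$$

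Take $u=\beta r_*/16$, and choose $\alpha_0$ so small that $2F_0\le u$. Except with probability $e^{-cN}$, Markov's inequality now gives
$${\rm P}_z\big[|W-\overline W|>\beta/4\big]\le4\Psi/\beta\le r_*/2. \tag{16}$$
If $|\eta_D|\le\beta/4$ and $z$ avoids the two sets in Eqs. (15) and (16), then $\eta_D+W(z)$ lies within $3\beta/4$ of $\beta z_1$. Its sign is then $z_1$. ∎

## 4. Results

### 4.1 Optimal retrieval depth

**Theorem 1.** *Fix $D\ge0$, $\varepsilon\in(0,1/2)$ and $m_*,\kappa_0\in(0,1)$. There are positive constants $C_0,C,c,\alpha_0$ such that the following hold for large $N$.*

*(a) Let $C_0\log N\le p\le N$ and $L\ge e^{C\Lambda}$. With probability at least $1-e^{-N}$ over the patterns, every Dale network has $Q\le\kappa_0$.*

*(b) Let $C_0\log N\le p\le\alpha_0N$. The Dale network of Section 3.4 satisfies ${\rm E}[1-Q]\le Le^{-c\Lambda}$, where the mean is over patterns and types.*

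*(c) In the same range as (b), there is a network without interneurons and without the constraint (2) that satisfies ${\rm E}[1-Q]\le Le^{-cN}$.*

*Proof.* (a) Take $\kappa=m_*\kappa_0/28$, and divide the network into $n=\lfloor L/R_0\rfloor$ consecutive blocks. By Lemma 3(a) and Markov's inequality, with probability at least $1-e^{-N}$ all but a fraction $\kappa$ of the blocks are good.

On this event, consider any Dale network. The failure bound of Lemma 4 holds for all but a fraction $7\kappa/m_*$ of the pairs (block, trial). Hence at most a fraction $14\kappa/m_*=\kappa_0/2$ of the trials are exceptional in more than half of the blocks. Since the layer states form a Markov chain,
$$Q\le\kappa_0/2+(1-e^{-C_2\Lambda})^{n/2}.$$
This is at most $\kappa_0$ for $L\ge e^{C\Lambda}$, if $C$ is large.

(b) We have $r_0=0$. By Lemmas 5 and 6, the bound $r_\ell\le r_*$ passes to the next layer except with probability $2(D+1)e^{-Nt^2/2}+e^{-cN}$.

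Given $f^\ell$, the number of wrong states in layer $\ell$ is ${\rm Bin}(N,r_\ell)$. If $r_\ell\le r_*$, Hoeffding's inequality gives $m^{\ell,1}\ge m_*$ except with probability $e^{-N(1-m_*)^2/8}$.

Now $Nt^2\ge c\Lambda$ and $1/\alpha_0\le\Lambda\le N$. For small $\alpha_0$ and a smaller $c$, these three probabilities therefore sum to at most $e^{-c\Lambda}$. A union bound over the layers proves (b).

(c) Remove the interneurons, and subtract $\tau_j/(\gamma N)$ from the couplings (12). Equation (13) then holds with $\eta_D=0$. The proof of (b) applies without the term from Lemma 5. ∎

In the range of (b), the logarithm of the optimal depth is therefore of order $\Lambda$. At a fixed small loading rate $\alpha=p/N$, this reads as follows.

| Network | Logarithm of the optimal depth |
|---|---|
| Dale, $D=0$ | $\Theta(\alpha^{-1}\log\alpha^{-1})$, independent of $N$ |
| Dale, $D=1$ | $\Theta(N^{1/2})$ |
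| Dale, $D\geq 2$ | $\Theta(N^{D/(D+1)})$ |
| No sign constraint | at least $cN$ |

For $D=0$ we can invert the relation. When $L$ lies between a large constant and $e^{cN}$, the number of chains that can be carried through $L$ layers is of order
$$N\,\frac{\log\log L}{\log L}.$$
With noisy neurons, the price of Dale's law is thus a factor that grows without bound with the depth.

### 4.2 Correlation of firing

The next result assumes retrieval only on average, so it also covers networks that recover from interruptions.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $m_*\in(0,1)$, and let $N$ be large.*

*(a) Let $D=0$, $C_0\log N\le p\le N$ and $L\ge\lceil256/m_*^2\rceil$. With probability at least $1-e^{-N}$ over the patterns, every Dale network with $(Lp)^{-1}\sum_{\ell=1}^L\sum_\mu{\rm E}\,m^{\ell,\mu}\ge m_*$ satisfies*
$$V\ge\exp\Big[-C\,\frac Np\log\frac{eN}p\Big].$$
*In particular, for $p=\lfloor\alpha N\rfloor$, $V$ is bounded below by a positive constant independent of $N$.*

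*(b) Fix $D\ge1$, and let $p=\lfloor\alpha N\rfloor$ with $0<\alpha\le\alpha_0$. The network of Theorem 1(b) satisfies ${\rm E}V\to0$ as $N\to\infty$, uniformly in $L$.*

*Proof.* (a) Take $\kappa=m_*/4$, treat the whole network as one block, and suppose that its patterns are good. Run the true dynamics, using the numbers $U_j$ from $\omega$ with $s=0$. Let $X$ be the resulting record.

Let $y$ be the biased outputs of layer $\ell$ computed from $X$. Let $x'$ be the states that layer $\ell+1$ would take if it received $y$, and let $Z'$ be their mean. Write $Z$ for the true activity of that layer.

Dale's law and Eq. (4) imply $x'_i\ge x_i^{\ell+1}$ for every $i$. The fraction of neurons on which the two differ is therefore exactly $(Z'-Z)/2$. By Eq. (5) and the Cauchy–Schwarz inequality,
$${\rm E}[Z'-Z\mid x^\ell]={\rm E}\big[\mathcal L\,(Z-{\rm E}[Z\mid x^\ell])\mid x^\ell\big]\le e^{NS^2/\varepsilon}\,{\rm Var}(Z\mid x^\ell)^{1/2}.$$
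By Lemma 2, $x_i'=g_i(y)$ except with probability $\rho$. Now average over layers and trials, using Jensen's inequality and ${\rm E}\,{\rm Var}(Z\mid x^\ell)\le{\rm Var}\,Z$. The expected fraction of mismatches of $X$ is at most $\rho+e^{NS^2/\varepsilon}V^{1/2}$.

If $V\le\rho^2e^{-2NS^2/\varepsilon}$, Lemma 3(b) would give ${\rm E}M\le3\kappa<m_*$, contrary to the hypothesis. Equation (11) completes the proof.

(b) It suffices to show that ${\rm E}(Z^{\ell+1,1})^2\to0$, uniformly in $f^\ell$. For independent uniform $z$ and $z'$,
$${\rm E}(Z^{\ell+1,1})^2\le N^{-1}+{\rm E}[f^{\ell+1}(z)f^{\ell+1}(z')].$$
Here $\gamma^2N$ tends to a positive constant, so $Nt^2\to\infty$ and $G_D=O(N^{1/(2D+2)})=o(\sqrt N)$. By Lemma 5, $|\eta_{D-1}|\le G_D$ with probability tending to one. On this event, $\eta_D$ has conditional mean $O(G_D/N)$ and conditional standard deviation $O(G_D/\sqrt N)$. Hence $\eta_D\to0$ in probability.

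Given $z$ and $z'$, the pair $(W(z),W(z'))$ is a sum of $N$ independent vectors. Their third absolute moments sum to $O(N^{-1/2})$, because ${\rm E}\Phi^3=(1+3\gamma^2)^p=O(1)$. Moreover,
$${\rm Cov}(W(z),W(z'))=\frac{\prod_\mu(1+\gamma^2z_\mu z'_\mu)-1}{\gamma^2N}-\frac{\overline W(z)\overline W(z')}N .$$
Equation (14) gives $\|\overline W\|_2\le1$, so the last term tends to zero in probability, also when $z'=z$. For $z'=z$, the first term tends to a constant $\sigma^2>0$. For independent $z$ and $z'$, it tends to zero in probability, since the product has mean one and second moment $(1+\gamma^4)^p\to1$.

The two-dimensional central limit theorem now gives
$${\rm E}[f^{\ell+1}(z)f^{\ell+1}(z')]=\Big({\rm E}_z\,{\rm erf}\frac{\overline W(z)}{\sqrt2\,\sigma}\Big)^2+o(1).$$
The mean on the right vanishes, because $\overline W$ is odd in $z$ by Eq. (14). ∎

### 4.3 Sequences in a recurrent network

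Consider $N$ neurons with the same output noise, updated in parallel by $x^{n+1}={\rm sgn}(Jy^n-\theta)$. Let $\xi^1,\dots,\xi^P$ be independent unbiased random patterns.

**Corollary 3.** *Fix $\varepsilon\in(0,1/2)$ and $m_*\in(0,1)$. Let $N$ be large and $P\ge CN\log\log N/\log N$. With probability at least $1-e^{-N}$ over the patterns, the following holds for every recurrent network obeying Eq. (2) and every initial state. The probability that $x^n\cdot\xi^n\ge m_*N$ for all $1\le n\le P$ is at most $\exp(-N^{1/3})$.*

*Proof.* Take $D=0$, $\kappa=m_*/12$ and $p=\lceil4C_2N\log\log N/\log N\rceil$. Then $C_2\Lambda\le\frac12\log N$, and $pR_0\le P$ if $C$ is large.

Cut the first $pR_0$ patterns into $p$ consecutive segments. Regard these as the chains of one block whose layers all use the couplings $J$. Its patterns are good with probability at least $1-e^{-N}$. By Lemma 4, at least half of the segments fail with probability at least $N^{-1/2}$ from every starting state. The Markov property bounds the probability of complete replay by $(1-N^{-1/2})^{p/2}\le\exp(-N^{1/3})$. ∎

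## 5. Summary

We studied layered memories of noisy threshold neurons under Dale's law, with arbitrary couplings and thresholds. Without interneurons, the correlated firing and the interruption of retrieval found by Yamana and Okada cannot be removed by learning at extensive loading. Interneurons reduce these effects by a definite amount. With $D$ pools and $C_0\log N\le p\le\alpha_0N$, the logarithm of the optimal depth is of order $N[\log(eN/p)/p]^{1/(D+1)}$. A multiplicative Hebbian rule with graded inhibitory thresholds attains this order.

The results have several limits. They require positive noise and a prescribed random pattern in every layer. The constants are not sharp and grow rapidly with $D$. Theorem 1(a) concerns the first interruption of retrieval and does not exclude later recovery. For recurrent networks we proved only an upper bound, and only for parallel updating. Asynchronous dynamics, in which inhibition can react within one sweep [11, 12], is not covered.
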